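# Inefficiency of the Sample Expected Shortfall under a Known Bound on the Mixing Rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The average of the largest losses is the standard nonparametric estimator of the expected shortfall. Its long-run variance is commonly regarded as the best attainable when the dependence is not modeled. We show that this is false for geometrically α-mixing losses as soon as any bound on the geometric rate is specified. For stationary losses with a bounded moment of order $r>2$, we construct an estimator that is at least as close to the true shortfall as the sample estimator, with probability tending to one uniformly over the model. At certain processes its error is of order $n^{-1+1/r}$, up to logarithms. Every process in the model with a marginal density of bounded variation can be turned into one of these by an arbitrarily small perturbation of its paths, which preserves the marginal distribution and the specified rate. Conversely, no improvement of this kind is possible at a nondegenerate geometrically mixing process if the estimator must also cover mixing coefficients of order $\exp(-k^\beta)$ for some $\beta<1/3$. The new estimator settles a question of optimality and is not meant for practical use.

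**KEYWORDS:** α-mixing, confidence band, efficiency bound, expected shortfall, value at risk.

## 1. INTRODUCTION

Let $\{Y_t\}$ be a strictly stationary series of financial losses with marginal distribution $F$, and fix $p\in(0,1)$. The value at risk (VaR) is $\nu_p=\inf\{y:F(y)\ge 1-p\}$, and the expected shortfall (ES) is
$$\mu_p=\mu(F)=p^{-1}\int_{1-p}^1F^{-1}(u)\,du .$$
For continuous $F$ this is the mean of the losses beyond the VaR. The sample ES is $\hat\mu_p=\mu(F_n)$, where $F_n$ is the empirical distribution of $Y_1,\dots,Y_n$.

Scaillet (2004) proposed a kernel-smoothed alternative. Chen (2008) compared the two estimators under geometric α-mixing and found that they have the same asymptotic variance. He also found that smoothing adds bias without the second-order variance reduction it brings to VaR estimation (Chen and Tang, 2005), and he therefore recommended the sample ES. This leaves a broader question. If one assumes only stationarity, a moment and geometric mixing, can any estimator do better?

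Existing theory suggests that none can. Empirical estimators are efficient for independent data and for suitably ergodic Markov chains (Penev, 1991; Greenwood and Wefelmeyer, 1995). For independent losses, Bartl and Eckstein (2024) obtain optimal finite-sample bounds for the ES on the scale of the central limit theorem. Müller (2011) proves that familiar tests are efficient when validity is required under all sequences of laws that satisfy a weak convergence assumption. A recent preprint (arXiv:2612.30007) proves convolution and local minimax theorems for time series moment restrictions along stationary local alternatives, with the covariance of optimally weighted GMM as the bound. To apply such a bound in a model defined by a mixing rate, however, one needs local alternatives that obey that rate.

We show that these alternatives need not exist, and that the answer to the question is yes. For any specified geometric rate, there is an estimator that is asymptotically never worse than the sample ES, uniformly over the model. At a rich family of processes it converges faster than $n^{-1/2}$. The uniformity distinguishes this from the superefficiency of Hodges' estimator, which gains at one law by losing at nearby laws. The gain occurs even at processes whose mixing coefficients are exponentially smaller than the model requires. It comes from a uniformly valid confidence band for $F$ whose width at these processes is $n^{-1}$, up to logarithms.

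The mechanism is as follows. Suppose that $Y_{t-k}$ and $Y_{t+k}$ jointly disclose the rank $F(Y_t)$. A process can do this while having mixing coefficients of order $\rho^k$. The two disclosing observations are $2k$ apart, so the model forces them to be independent to a much higher accuracy than $\rho^k$. The distribution of what they disclose can then be checked on nearly $n^2$ pairs of observations instead of $n$.

Several ingredients are known. Strongly mixing processes whose remote past and future together determine the present were constructed by Bradley (1986) and by Burton, Denker, and Smorodinsky (1996). We hide the ranks with the inner product over a finite field, using the estimate familiar from Chor and Goldreich (1988). That known ranks speed up Monte Carlo integration goes back to Yakowitz, Krimmel, and Szidarovszky (1978). Using the range of independent estimates as a confidence interval is the device of Kuchibhotla, Balakrishnan, and Wasserman (2024). What is new, to our knowledge, is that a bound on the mixing rate can certify such side information and thereby invalidate the usual efficiency bound.

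Section 2 defines the estimators and Section 3 states the results. Section 4 gives an example and discusses limitations. The proofs are in the Appendix.

## 2. NONPARAMETRIC ESTIMATORS

We use two standard expressions for the ES, the first due to Rockafellar and Uryasev (2002):
$$\mu(F)=\min_x\Big\{x+p^{-1}\!\int (y-x)_+\,dF(y)\Big\},\tag{1}$$
$$\mu(F)=\int\Big[\min\{1,(1-F(y))/p\}-I(y<0)\Big]dy.\tag{2}$$
The minimum in (1) is attained at $\nu_p$. When $np$ is an integer, $\hat\mu_p$ is the average of the $np$ largest losses.

The new estimator depends on constants $c>0$, $0<\gamma\le1$ and $r>2$. The geometric rate $\rho^k$ corresponds to $\gamma=1$ and $c=-\log\rho$.

*Decoding a rank.* For $j\ge1$ put
$$q_j=2^j,\qquad k_j=\lfloor j^{2/\gamma}\rfloor,\qquad d_j=\lceil 2cj/\log 2\rceil+4 .$$
Identify the field $\mathbb F_j$ of $q_j$ elements with $\{0,\dots,q_j-1\}$ in any fixed way. For $A=(a,a')$ and $B=(b,b')$ in $\mathbb F_j^{d_j}\times\mathbb F_j$, let
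$$\Gamma_j(A,B)=a\cdot b+a'+b'\in\mathbb F_j .$$
If one argument is fixed and the other is uniformly distributed, then $\Gamma_j$ is uniformly distributed.

Divide the binary digits of $y-\lfloor y\rfloor$ into consecutive blocks, the $j$th having $2j(d_j+1)$ digits. Read the $j$th block as a pair $(A_j(y),B_j(y))$, and define
$$R_j(x,y)=\Gamma_j(A_j(x),B_j(y))/q_j\in[0,1).$$

*The confidence band.* Given $n$, take $j=\lceil\log_2n\rceil$ and write $q,k,d,R$ for $q_j,k_j,d_j,R_j$. Set
$$\ell=\lceil j^{3/\gamma}\rceil+2k,\qquad N=\lfloor (n-k)/\ell\rfloor,\qquad m=\lfloor N/(2j^2)\rfloor .$$
Thus $m\asymp n/(\log n)^{2+3/\gamma}$, and we take $n$ large enough that $m\ge1$. Let $\mathcal T=\{\ell,2\ell,\dots,N\ell\}$ and $U_t=R(Y_{t-k},Y_{t+k})$.

Choose $2j^2$ fixed disjoint subsets $\mathcal T_i,\mathcal T_i'$ of $\mathcal T$, $1\le i\le j^2$, each of size $m$. For $v\in\mathcal V=\{0,1/q,\dots,1\}$, put
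$$\hat H_i(v)=m^{-2}\sum_{s\in\mathcal T_i}\sum_{t\in\mathcal T_i'}I\{R(Y_s,Y_t)<v\},\qquad D=\max_{i}\max_{v\in\mathcal V}|\hat H_i(v)-v| .$$
With $\max\emptyset=0$ and $\min\emptyset=1$, the band is
$$\begin{aligned}\overline F(y)&=\max\{U_t+1/q:\ t\in\mathcal T,\ Y_t\le y\}+D+4/m,\\ \underline F(y)&=\min\{U_t:\ t\in\mathcal T,\ Y_t>y\}-D-4/m .\end{aligned}\tag{3}$$

*The estimator.* Let $\tau(y)=\min\{1,|y|^{-r}\log n\}$. Project the values $\overline F(y)$ and $\underline F(y)$ onto $[0,\tau(y)]$ if $y<0$, and onto $[1-\tau(y),1]$ if $y\ge0$. Substituting the two projected functions into (2) gives numbers $\mu^-$ and $\mu^+$, respectively. Define
$$\tilde\mu_p=\operatorname{median}\{\mu^-,\hat\mu_p,\mu^+\}.\tag{4}$$

## 3. MAIN RESULTS

Let $\mathcal F_a^b$ be the σ-algebra generated by $\{Y_t: a\le t\le b\}$, and let
$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_k^\infty\}.$$
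We use the following conditions.

(i) The process is strictly stationary, $\alpha(k)\le M\exp(-ck^\gamma)$ for all $k\ge1$, and $E|Y_0|^r\le M$, where $M\ge1$. The class of such processes is denoted by $\mathcal C(c,\gamma,M)$.

(ii) $F$ has a density $f$ of bounded variation.

(iii) $F(y)>1-p$ for all $y>\nu_p$, and
$$\sigma^2=p^{-2}\sum_{t=-\infty}^\infty \operatorname{Cov}\{(Y_0-\nu_p)_+,(Y_t-\nu_p)_+\}>0 .$$

Every bounded unimodal density satisfies (ii). Condition (iii) is what we mean by nondegeneracy. Under (i) and (iii),
$$\sqrt n(\hat\mu_p-\mu_p)\xrightarrow{d}N(0,\sigma^2).\tag{5}$$
This is the limit found by Chen (2008). Lemma 1 verifies it under the present conditions.

The first theorem shows that (4) loses nothing to the sample ES. It needs neither (ii) nor (iii).

**Theorem 1.** *Let $c_0>2^{-\gamma}c$, $M\ge1$ and $a>0$. Uniformly over $\mathcal C(c_0,\gamma,M)$, with probability $1-O(n^{-a})$,*
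$$\underline F\le F\le\overline F,\qquad \mu^-\le\mu_p\le\mu^+,\qquad |\tilde\mu_p-\mu_p|\le|\hat\mu_p-\mu_p| .$$
*Moreover, uniformly over the same class,*
$$E(\tilde\mu_p-\mu_p)^2\le E(\hat\mu_p-\mu_p)^2+O(n^{-a}).$$

The second theorem gives the gain. Put
$$\epsilon_n=n^{-1+1/r}(\log n)^{4+3/\gamma},$$
so that $\epsilon_n=o(n^{-1/2})$.

**Theorem 2.** *Let $\{X_t\}\in\mathcal C(c,\gamma,M)$ satisfy (ii), and let $\varepsilon>0$. On an extension of the probability space there is a process $\{Y_t\}\in\mathcal C(c,\gamma,(1+\varepsilon)M)$, with the same marginal distribution and with $\sup_t|Y_t-X_t|\le\varepsilon$, for which*
$$E\sup_y|\overline F(y)-\underline F(y)|^2=O\{n^{-2}(\log n)^{8+6/\gamma}\},$$
$$E(\mu^+-\mu^-)^2=O(\epsilon_n^2),\qquad E(\tilde\mu_p-\mu_p)^2=O(\epsilon_n^2).$$
*If $\{X_t\}$ satisfies (iii) and $\varepsilon$ is small enough, then so does $\{Y_t\}$, and*
$$E(\tilde\mu_p-\mu_p)^2\big/E(\hat\mu_p-\mu_p)^2\to0 .$$

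To interpret these theorems, suppose the model is $\alpha(k)=O(\rho_0^k)$ for a given $\rho_0<1$, which may be arbitrarily close to one. Theorem 1 applies to the estimator built from any $\rho\in(\rho_0^2,\rho_0]$. With $\rho=\rho_0$, the improvement occurs arbitrarily near every process in the model that satisfies (ii) and (iii). With $\rho<\rho_0$, it occurs at processes that mix exponentially faster than the model requires. The estimator uses no knowledge of $M$ or $F$.

The next result shows that the convolution theorem fails at these processes. It also shows that the length of the interval $[\mu^-,\mu^+]$ is optimal up to logarithms. We write $\mu(Q)$ for the ES of a stationary law $Q$. Contiguity always refers to the laws of $(Y_1,\dots,Y_n)$.

**Corollary 1.** *(a) Let $P$ be the law of a process $\{Y_t\}$ from Theorem 2. Let $Q_n\in\mathcal C(c_0,\gamma,M_0)$, with $c_0>2^{-\gamma}c$ and $M_0$ fixed, be contiguous with respect to $P$. Then $\mu(Q_n)-\mu(P)=O(\epsilon_n)$, and $\tilde\mu_p-\mu(Q_n)=O_p(\epsilon_n)$ under $Q_n$.*

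*(b) Suppose a confidence interval for the ES has coverage tending to one uniformly over $\mathcal C(c,\gamma,M+1)$. Then under every $P\in\mathcal C(c,\gamma,M)$, its length is at least $n^{-1+1/r}$ with probability tending to one.*

By (a), $\tilde\mu_p$ is regular at $P$ along all contiguous sequences in the class, and its limit law on the $\sqrt n$ scale is a point mass. There is no least favorable submodel on that scale.

The last theorem identifies the bound on the rate as the source of the gain. It is in the spirit of the efficiency bounds cited in Section 1, and its role here is to control the mixing coefficients of the alternatives uniformly in $n$.

**Theorem 3.** *Let $P\in\mathcal C(c,\gamma,M)$ satisfy (iii), and let $0<\beta<\gamma/(2+\gamma)$.*

*(a) For each real $h$ there are $M'$ and $Q_n\in\mathcal C(1,\beta,M')$ such that $P$ is contiguous with respect to $Q_n$ and $\sqrt n\{\mu(Q_n)-\mu(P)\}\to h$.*

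*(b) Suppose estimators $T_n$ satisfy, for all $M'\ge1$ and $\eta>0$,*
$$\sup_{Q\in\mathcal C(1,\beta,M')}Q\big\{|T_n-\mu(Q)|>|\hat\mu_p-\mu(Q)|+\eta n^{-1/2}\big\}\to0 .$$
*Then $T_n=\hat\mu_p+o_p(n^{-1/2})$ under $P$.*

Among the rates $\exp(-ck^\gamma)$, then, the sample ES can be uniformly improved in the sense of Theorems 1 and 2 whenever one rate is specified. At nondegenerate laws it cannot be improved in that sense when all these rates are allowed.

## 4. AN EXAMPLE AND DISCUSSION

Take $\gamma=1$ and let the $X_t$ be independent standard normal variables. The process $\{Y_t\}$ of Theorem 2 is then standard normal, geometrically α-mixing and pairwise independent. The last property is verified in the Appendix. Hence $\{Y_t\}$ satisfies every condition on one- and two-dimensional distributions that Gaussian white noise satisfies, including the smoothness conditions used in the analysis of kernel estimators. The sample ES has the same limit law as for independent data. Yet $\tilde\mu_p$ has error $O_p(\epsilon_n)$, and $r$ may be chosen as large as we please.

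The estimator reads binary digits at a depth of order $(\log n)^3$, and the asymptotics require very large samples. We do not propose it for market data and report no simulation. Its significance is that a proof of efficiency for the sample ES must use more than a geometric α-mixing bound and smooth one- and two-dimensional distributions, or must use alternatives that violate the bound.

Two questions remain open. We do not know whether one estimator can achieve the improvement for all geometric rates at once. We also do not know whether an improvement is possible under absolute regularity, since our construction exploits the difference between that condition and α-mixing.

## APPENDIX: PROOFS

The letter $C$ denotes constants that do not depend on $n$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$, uniformly over the class considered. We use three published facts. In the first two, $\xi$ is $\mathcal F_{-\infty}^0$-measurable and $\zeta$ is $\mathcal F_g^\infty$-measurable.

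**(F1)** We have $|\operatorname{Cov}(\xi,\zeta)|\le4\alpha(g)\|\xi\|_\infty\|\zeta\|_\infty$, with 16 in place of 4 for complex variables. For $v>2$, $|\operatorname{Cov}(\xi,\zeta)|\le C\alpha(g)^{1-2/v}\|\xi\|_v\|\zeta\|_v$. The mixing coefficient of a pair of independent processes is at most the sum of their coefficients. In particular, passing each observation independently through a fixed Markov kernel does not increase α. See Bradley (2007).

**(F2)** If $\xi$ and $\zeta$ take values in a real separable Hilbert space, then
$$|E\langle\xi,\zeta\rangle-\langle E\xi,E\zeta\rangle|\le10\,\alpha(g)\|\xi\|_\infty\|\zeta\|_\infty$$
(Dehling and Philipp, 1982). This follows from (F1) and Grothendieck's inequality.

**(F3)** If $W_1,\dots,W_m$ are independent and nonnegative with means at most one, then $P(\sum W_i<\sum EW_i+1)\ge1/13$ (Feige, 2006). So if $\bar W$ is the mean of $m$ independent $[0,1]$-valued variables, each of the events $\bar W<E\bar W+1/m$ and $\bar W>E\bar W-1/m$ has probability at least $1/13$.

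**Lemma 1.** *Conditions (i) and (iii) imply (5).*

*Proof.* Let $\Delta_n(x)=\sqrt n\,p^{-1}\int(y-x)_+\,d(F_n-F)(y)$, and let $\hat\nu_p$ be the sample VaR. By (1),
$$\Delta_n(\hat\nu_p)\le\sqrt n(\hat\mu_p-\mu_p)\le\Delta_n(\nu_p).$$
By (F1), $\operatorname{Var}F_n(y)\le C/n$ for all $y$. With (iii), this gives $\hat\nu_p\to\nu_p$ in probability. It also gives
$$E\sup_{|x-\nu_p|\le\eta}|\Delta_n(x)-\Delta_n(\nu_p)|\le p^{-1}\sqrt n\int_{\nu_p-\eta}^{\nu_p+\eta}E|F_n(y)-F(y)|\,dy\le C\eta .$$
Hence $\sqrt n(\hat\mu_p-\mu_p)=\Delta_n(\nu_p)+o_p(1)$. Since $E|Y_0|^r<\infty$ and $\sum\alpha(k)^{1-2/r}<\infty$, Ibragimov's central limit theorem (Bradley, 2007) applies to $\Delta_n(\nu_p)$. □

From now on we drop the index $j$ where possible. Put $\omega(g)=\exp(-cg^\gamma)$ and $\lambda=q^{-d/2}$. The definitions of $k$ and $d$, and the inequality $\gamma\le1$, give
$$\lambda\le q^{-2}\omega(k),\qquad \lambda^{-1}\le q^3e^{cj^2},\qquad \omega(g)\omega(g')\le\omega(g+g').\tag{A.1}$$
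Fix a nontrivial additive character $\chi:\mathbb F\to\{-1,1\}$, and let $K_u(A,B)=\chi(u\Gamma(A,B))$ for $u\in\mathbb F$. By orthogonality of characters,
$$q\,I\{\Gamma(A,B)=z\}=\sum_{u\in\mathbb F}\chi(uz)K_u(A,B).\tag{A.2}$$

**Lemma 2.** *(a) For each $u$ there are Euclidean vectors $\xi(A)$ and $\zeta(B)$, of norms $1$ and $\lambda^{-1}$, such that $K_u(A,B)=\langle\xi(A),\zeta(B)\rangle$.*

*(b) As an integral operator on $L^2$ of the uniform distribution on $\mathbb F^{d+1}$, $K_u$ has norm $\lambda$ if $u\ne0$, and norm $1$ if $u=0$.*

*Proof.* For (a), index coordinates by $x\in\mathbb F^d$ and take $\xi_x(A)=\chi(ua')I(x=a)$ and $\zeta_x(B)=\chi(u(x\cdot b+b'))$.

For (b), $K_0$ is the averaging operator. If $u\neq0$, the kernel of $K_uK_u^*$ at $(A,\tilde A)$ is $I(a=\tilde a)\chi(ua')\chi(u\tilde a')$. This operator is $q^{-d}$ times the orthogonal projection onto the functions of the form $\chi(ua')\varphi(a)$. □

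**Proof of Theorem 1.** Let $H(v)=\iint I\{R(x,y)<v\}\,dF(x)\,dF(y)$.

*Step 1: the law of $U_0$ is close to $H$.* By Lemma 2(a) and (F2), the expectation of $K_u(A(Y_{-k}),B(Y_k))$ differs from its value for independent arguments by at most $10\lambda^{-1}\alpha(2k)$. Summing (A.2) over $z<qv$ and using (A.1) gives
$$\max_{v\in\mathcal V}|P(U_0<v)-H(v)|\le10q\lambda^{-1}\alpha(2k)\le10Mq^4\exp\{cj^2-c_0(2k)^\gamma\}.$$
Since $(2k)^\gamma/j^2\to2^\gamma$ and $2^\gamma c_0>c$, this is negligible. In particular it is at most $1/m$ for large $n$.

*Step 2: $D$ controls $H$.* The statistics $\hat H_i$ use only the $j$th digit blocks of $Y_t$, $t\in\mathcal T$. Each block takes $q^{2(d+1)}=e^{O(j^2)}$ values. Summing over these values shows that making one block independent of its predecessors changes the joint law by at most $q^{2(d+1)}\alpha(\ell)$ in total variation. So the joint law of all $N$ blocks is within
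$$Nq^{2(d+1)}\alpha(\ell)\le M\exp\{O(j^2)-c_0j^3\}\tag{A.3}$$
of the product of its marginals. This is negligible, so we may treat the blocks as independent.

Given the blocks indexed by $\mathcal T_i'$, the statistic $\hat H_i(v)$ is a mean of $m$ independent $[0,1]$-valued variables. Its conditional expectation is again such a mean, and has expectation $H(v)$. Applying (F3) twice shows that each of the events
$$\hat H_i(v)<H(v)+2/m,\qquad \hat H_i(v)>H(v)-2/m$$
has probability at least $1/169$. The $j^2$ groups are independent. So outside an event of negligible probability $2(q+1)(168/169)^{j^2}$, for every $v$ each of the two events occurs for some $i$. Then $|H(v)-v|\le D+2/m$, and Step 1 gives
$$\max_{v\in\mathcal V}|P(U_0<v)-v|\le D+3/m .\tag{A.4}$$

*Step 3: empty quadrants have small probability.* Consider the quadrants $(-\infty,y]\times[v,1)$ and $(y,\infty)\times[0,v)$, with $y\in\mathbb R$ and $v\in\mathcal V$, under the law of $(Y_0,U_0)$.

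Fix $v$. Every quadrant of the first kind with probability above $1/m$ contains $(-\infty,y_v]\times[v,1)$, where $y_v$ is the smallest number giving this set probability at least $1/m$. Every quadrant of the second kind with probability above $1/m$ contains $[y_v',\infty)\times[0,v)$, where $y_v'$ is the largest number giving this set probability at least $1/m$.

There are at most $2(q+1)$ such sets. The probability that a given one contains no point $(Y_t,U_t)$, $t\in\mathcal T$, is at most
$$(1-1/m)^N+N\alpha(\ell-2k)\le e^{-2j^2}+NMe^{-c_0j^3}.$$
Hence, outside an event of negligible probability, every quadrant without sample points has probability at most $1/m$.

*Step 4: conclusion.* Suppose the conclusions of Steps 2 and 3 hold, and fix $y$. Let $v$ be the maximum in (3). Then $(-\infty,y]\times[v,1)$ has no sample points, so
$$F(y)\le P(U_0<v)+1/m\le\overline F(y).$$
Let $v'$ be the minimum in (3). Then $(y,\infty)\times[0,v')$ has no sample points, so
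$$F(y)\ge P(U_0<v')-1/m\ge\underline F(y).$$

Once $\log n\ge M$, Markov's inequality shows that $F(y)$ lies in the interval onto which the band is projected. The projected band therefore contains $F$. Since (2) is nonincreasing in $F$, we get $\mu^-\le\mu_p\le\mu^+$. Then $\tilde\mu_p$ is the projection of $\hat\mu_p$ onto an interval containing $\mu_p$, which proves the third inequality.

Finally, $|\tilde\mu_p|\le\max|\mu^\pm|\le p^{-1}\int\tau\le C(\log n)^{1/r}$ for every sample, and $\mu_p$ is bounded over the class. So the exceptional event contributes a negligible amount to the mean square error. □

For Theorem 2, let $V$ be the total variation of $f$, so that $f\le V$. Let $s_j$ be the number of digits preceding the $j$th block, and note that $s_j\ge j(j-1)$. A *cell of level $s$* is an interval $[i2^{-s},(i+1)2^{-s})$ with $i\in\mathbb Z$.

For a cell $J$ of level $s_j$ with positive probability $F(J)$, let $\pi_J$ be the conditional law under $F$ of the $j$th block given $J$. Comparing $f$ with its average $\bar f_J$ on $J$ gives
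$$\sum_JF(J)\,d_{TV}(\pi_J,\text{uniform})\le\tfrac12\sum_J\int_J|f-\bar f_J|\le\tfrac12V2^{-s_j}.\tag{A.5}$$

**Lemma 3.** *Let $\{X_t\}$ be stationary, with marginal $F$ satisfying (ii) and with $\alpha_X(g)\le M\omega(g)$ for all $g\ge1$, where $M\ge1$. Let $j$ be such that $4k\le q$. There is a process $\{X_t'\}$ with marginal $F$, jointly stationary with $\{X_t\}$, such that:*

*(a) $X_t'$ and $X_t$ lie in the same cell of level $s_j$;*

*(b) $P\{R(X'_{t-k},X'_{t+k})\ne\lfloor qF(X_t)\rfloor/q\}\le V2^{-s_j}$;*

*(c) $\alpha_{X'}(g)\le(1+30k/q)M\omega(g)$ for all $g\ge1$.*

*Proof.* The variable $Z_t=\lfloor qF(X_t)\rfloor$ is uniform on $\mathbb F$. Given the whole process $X$, draw pairs $(A_{t-k},B_{t+k})$, independently over $t$, uniformly from the set $\{\Gamma=Z_t\}$. We call $t$ the *center* of the pair. Given $X$, each member of a pair is uniform. Since $A_t$ and $B_t$ belong to different pairs, $(A_t,B_t)$ is uniform and independent of $X$.

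Let $J$ be the cell of level $s_j$ containing $X_t$. Use a maximal coupling to turn $(A_t,B_t)$ into a block with law $\pi_J$. Then draw $X_t'$ from $F$ conditioned on $J$ and on this block. Do this independently over $t$. The result has marginal $F$ and satisfies (a). By (A.5), its $j$th block differs from $(A_t,B_t)$ with probability at most $V2^{-s_j}/2$. This proves (b).

By (F1), it suffices to prove (c) for the process $(X_t,A_t,B_t)$. Take an event $E_1$ determined by its coordinates at times $\le0$, and an event $E_2$ determined by those at times $\ge g$. Write $X^-=(X_t)_{t\le0}$ and $X^+=(X_t)_{t\ge g}$. The pairs with one member on each side have their centers in
$$\mathcal S=\{t:g-k\le t\le k\},\qquad|\mathcal S|\le2k .$$
Let $\mathbf A$ and $\mathbf B$ collect their members.

Given $X$, integrate out all other pairs. A pair with both members on one side has its center on that side. A pair with just one member outside $(0,g)$ contributes a uniform variable. So the indicators of $E_1$ and $E_2$ are replaced by $[0,1]$-valued functions $\varphi(X^-,\mathbf A)$ and $\psi(X^+,\mathbf B)$.

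The conditional density of a pair with center $t$ is (A.2) with $z=Z_t$. Therefore
$$P(E_1\cap E_2)=\sum_{\mathbf u\in\mathbb F^{\mathcal S}}E\Big[\prod_{t\in\mathcal S}\chi(u_tZ_t)\,\big\langle\varphi(X^-,\cdot),K_{\mathbf u}\psi(X^+,\cdot)\big\rangle\Big],\tag{A.6}$$
where $K_{\mathbf u}=\bigotimes_{t\in\mathcal S}K_{u_t}$ and the inner product refers to the uniform distribution. If $\mathbf u$ has $i$ nonzero coordinates, then $\|K_{\mathbf u}\|=\lambda^i$ by Lemma 2(b). There are at most $(2kq)^i$ such vectors. We treat $i=0$, $i\ge2$ and $i=1$ in turn.

The term $\mathbf u=0$ equals $E\{P(E_1|X^-)P(E_2|X^+)\}$. It differs from $P(E_1)P(E_2)$ by at most $\alpha_X(g)$, because both factors lie in $[0,1]$. If $g>2k$, there are no other terms. So assume $g\le2k$.

By (A.1), $2kq\lambda\le(2k/q)\omega(k)\le1/2$. The terms with $i\ge2$ therefore contribute at most
$$2(2kq\lambda)^2\le8(k/q)^2\omega(2k)\le2(k/q)\,\omega(g).$$

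A term with $i=1$ has the form $E\{\chi(uZ_t)\langle\xi,\zeta\rangle\}$ with $u\ne0$. Here $\xi$ is a function of $X^-$ with $\|\xi\|\le1$, and $\zeta$ is a function of $X^+$ with $\|\zeta\|\le\lambda$. If $g\le k$, its absolute value is at most $\lambda\le q^{-2}\omega(g)$. If $g>k$, both $t$ and $g-t$ are at least $g-k\ge1$. Apply (F2) between times $t$ and $g$, and then (F1) between times $0$ and $t$. Since $E\chi(uZ_t)=0$, the absolute value is at most
$$10\lambda\alpha_X(g-t)+4\lambda\alpha_X(t)\le14q^{-2}\omega(k)M\omega(g-k)\le14q^{-2}M\omega(g).$$
So the terms with $i=1$ contribute at most $28(k/q)M\omega(g)$ in total. Adding the three bounds proves (c). □

**Proof of Theorem 2.** Choose $j_0$ so large that $4k_j\le q_j$ for all $j\ge j_0$, and
$$2^{-s_{j_0}}\le\varepsilon,\qquad\prod_{j\ge j_0}(1+30k_j/q_j)\le1+\varepsilon .$$
Start with $X^{(j_0-1)}=X$, and obtain $X^{(j)}$ from $X^{(j-1)}$ by Lemma 3 with index $j$. By part (a) of the lemma, $X_t^{(j)}$ converges uniformly to a limit $Y_t$, and $|Y_t-X_t^{(j-1)}|\le2^{-s_j}$.

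The limit is stationary with marginal $F$, so almost surely no $Y_t$ is a dyadic rational. Hence $Y_t$ and $X_t^{(j)}$ lie in the same cell of level $s_{j+1}$. An event defined by finitely many cells of finitely many $Y_t$ thus coincides with the corresponding event for $X^{(j)}$ when $j$ is large. Such events form algebras generating the past and future σ-algebras. It follows that $\alpha_Y(g)\le(1+\varepsilon)M\omega(g)$.

Now take $j=\lceil\log_2n\rceil$ with $n$ large. Then $V2^{-s_j}$ is negligible. By Lemma 3(b) and the bound $f\le V$, outside an event of negligible probability,
$$|U_t-F(Y_t)|\le2/q\quad\text{for all }t\in\mathcal T .$$
Substitute this into (3), and use $q\ge m$ and Theorem 1. Outside an event of negligible probability,
$$W:=\sup_y|\overline F(y)-\underline F(y)|\le2D+13/m .\tag{A.7}$$
Also $D\le1$ and $W\le11$ for every sample.

To bound $ED^2$, we may by (A.3) and (A.5) treat the blocks at times in $\mathcal T$ as independent and uniform, at a negligible cost. For each $i$, the $m^2$ variables $R(Y_s,Y_t)$, $s\in\mathcal T_i$, $t\in\mathcal T_i'$, are then uniform and pairwise independent. So the proportion falling in a dyadic interval $J\subset[0,1)$ of length at least $1/q$ has mean $|J|$ and variance at most $|J|/m^2$.

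Summing these variances shows that the largest deviation among the intervals of one level has $L^2$ norm at most $1/m$. Every $[0,v)$ with $v\in\mathcal V$ and $v<1$ is a disjoint union of at most one interval from each of the levels $1,\dots,j$. Hence $\|\max_v|\hat H_i(v)-v|\|_2\le j/m$. Summing the squares over the $j^2$ groups and using (A.7), we obtain
$$EW^2=O(j^4/m^2)=O\{n^{-2}(\log n)^{8+6/\gamma}\}.$$

The integrand in (2) is $p^{-1}$-Lipschitz in $F(y)$. Therefore
$$|\mu^+-\mu^-|\le p^{-1}\int\min\{W,\tau(y)\}\,dy\le C(\log n)^{1/r}W^{1-1/r}.$$
Jensen's inequality gives $E(\mu^+-\mu^-)^2=O(\epsilon_n^2)$. Outside the exceptional event of Theorem 1, both $\tilde\mu_p$ and $\mu_p$ lie in $[\mu^-,\mu^+]$. Hence $E(\tilde\mu_p-\mu_p)^2=O(\epsilon_n^2)$.

As $\varepsilon\to0$, each covariance in the series for $\sigma^2$ converges to its value under $X$, and (F1) provides a summable bound. So (iii) holds for $Y$ when it holds for $X$ and $\varepsilon$ is small. Then (5) gives $\liminf nE(\hat\mu_p-\mu_p)^2>0$, which proves the last assertion. □

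**Pairwise independence in Section 4.** Here $k_j=j^2$. Stage $j$ preserves independence on any finite set of times no two of which differ by $2j^2$. Indeed, the variables $A_t,B_t$ at those times all belong to different pairs. This proves that $Y_0$ and $Y_g$ are independent, for $g\ge1$, unless $g=2j^2$ for some $j\ge j_0$.

In the remaining case, no two of the times $0,j^2,2j^2$ differ by $2i^2$ with $i<j$. So the three coordinates are independent before stage $j$. At that stage $Z_{j^2}$ is uniform and independent of the coordinates at $0$ and $g$. Hence so is $(A_0,B_0,A_g,B_g)$. The coordinates at $0$ and $g$ are therefore independent after stage $j$, and the later stages preserve this. □

**Proof of Corollary 1.** (a) Under $P$, the interval $[\mu^-,\mu^+]$ has length $O_p(\epsilon_n)$ and contains $\mu(P)$ with probability tending to one. By contiguity, the same holds under $Q_n$. By Theorem 1, it also contains $\mu(Q_n)$ and $\tilde\mu_p$ with $Q_n$-probability tending to one. Both assertions follow.

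(b) Obtain $Q_n$ from $P$ by replacing each observation with $n^{1/r}$, independently with probability $1/n$. Then $Q_n\in\mathcal C(c,\gamma,M+1)$. On $n$ observations $Q_n\ge(1-1/n)^nP$, so $P$ is contiguous with respect to $Q_n$. The VaR of $Q_n$ stays bounded, and (1) gives
$$\mu(Q_n)\ge\mu(P)+p^{-1}n^{-1+1/r}-O(n^{-1}).$$
With $P$-probability tending to one, the interval contains both $\mu(P)$ and $\mu(Q_n)$. □

We prove Theorem 3 by exponentially tilting $P$ on segments of random length. Choose $\kappa$, $\kappa_1$ and $\delta>0$ with
$$\beta/(1-\beta)<\kappa<\kappa_1<\gamma(1/2-\delta),$$
and put $\Theta=n^{\kappa_1}$. Let $G$ be a fixed bounded function with $EG(Y_0)=0$. For an interval $I$ of integers, put
$$S_I=n^{-1/2}\sum_{t\in I}G(Y_t),\qquad w_I=\exp[\max\{-\Theta,\min(S_I,\Theta)\}].$$
Let $P_I$ be the law of $(Y_t)_{t\in I}$ with density $w_I/Ew_I$ relative to $P$, and let $E_I$ denote its expectation.

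**Lemma 4.** *For large $n$, uniformly over $1\le\theta\le n^\kappa$ and $|I|\le\theta n$,*
$$Ew_I^4\le e^{C\theta},\qquad Ew_I\ge e^{-C\theta},\qquad P(|S_I|>\Theta/3)\le e^{-10\Theta}.$$

*Proof.* Split $I$ into blocks of length $b_0=\lceil n^{1/2-\delta}\rceil$, the last possibly shorter. Let $S$ be the contribution to $S_I$ of the odd blocks, or of the even blocks. Let $S^*$ be the corresponding sum with independent blocks. By (F1), the characteristic functions of $S$ and $S^*$ differ by at most $16n^2\alpha(b_0)$.

For $x>0$, the function $2(1-|y|/(2x))_+-(1-|y|/x)_+$ lies between the indicators of $[-x,x]$ and $[-2x,2x]$. It is the Fourier transform of a signed measure of total variation at most 3. Hence
$$P(|S|>2x)\le P(|S^*|>x)+48n^2\alpha(b_0).$$
The summands of $S^*$ are bounded by $Cn^{-\delta}$, and $\operatorname{Var}S^*\le C\theta$. Bernstein's inequality and the choice of $\delta$ give, for large $n$,
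$$P(|S_I|>x)\le4e^{-x^2/(C\theta)}+4e^{-xn^\delta/C}+e^{-20\Theta}.$$
Taking $x=\Theta/3$ proves the third bound. The first follows from $Ew_I^4\le1+\int_0^\Theta4e^{4x}P(S_I>x)\,dx$. The second follows from Jensen's inequality, since $E|S_I|\le C\sqrt\theta$. □

**Lemma 5.** *There is a constant $C_0$ such that the following holds for large $n$. Let $1\le\theta\le n^\kappa$, and let $b\ge C_0\theta^{1+1/\gamma}$ be an integer. Let $I=[t_0,t_1]$ and $I'=[t_0,t_1']$ have lengths at most $\theta n$, and let $t_0\le i\le\min(t_1,t_1')-b$. If $\varphi$ is a function of $(Y_t)_{t_0\le t\le i}$ and $\psi$ is a function of $(Y_t)_{i+b<t\le t_1}$, both with values in $[0,1]$, then*
$$|E_I(\varphi\psi)-E_{I'}\varphi\;E_I\psi|\le e^{-\theta}.$$
*The same holds with time reversed.*

*Proof.* We use the duplication of variables familiar from statistical mechanics. For independent copies $Y,Y'$ with law $P$, the difference to be bounded is
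$$\frac{E[\{\varphi(Y)-\varphi(Y')\}\psi(Y)\,w_I(Y)\,w_{I'}(Y')]}{Ew_I\;Ew_{I'}}.\tag{A.8}$$
Let $I_0=[t_0,i]$. Follow it by $L=\lceil C_1\theta\rceil$ consecutive blocks $J_1,\dots,J_L$ of length $b_1=\lceil(C_2\theta)^{1/\gamma}\rceil$. The constants $C_1,C_2$ are chosen below, and $C_0$ is then chosen so that $Lb_1\le b$. Let $I_1$ and $I_1'$ be the remaining parts of $I$ and $I'$.

Put $V_l=\exp\{S_{J_l}(Y)+S_{J_l}(Y')\}$. Uniformly in $\theta$ we have $b_1=o(\sqrt n)$ and $L=o(\Theta)$. So for large $n$, $|V_l-1|\le e^{-1}$ and $\sum_l|S_{J_l}|\le\Theta/3$. By Lemma 4, outside an event of probability $4e^{-10\Theta}$ no truncation is active, and
$$w_I(Y)w_{I'}(Y')=w_{I_0}(Y)w_{I_0}(Y')\Big(\prod_{l=1}^LV_l\Big)w_{I_1}(Y)w_{I_1'}(Y').$$
Both sides are always at most $e^{5\Theta}$. Substituting the right side changes the numerator of (A.8) by at most $4e^{-5\Theta}$. Now expand
$$\prod_{l=1}^LV_l=\sum_{l=1}^L\ \prod_{l'<l}(V_{l'}-1)\prod_{l'>l}V_{l'}+\prod_{l=1}^L(V_l-1).$$

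In the $l$th term of the sum, the integrand does not involve the block $J_l$. It is the product of a factor depending on times before $J_l$ and a factor depending on times after $J_l$. The first factor is
$$\{\varphi(Y)-\varphi(Y')\}\,w_{I_0}(Y)w_{I_0}(Y')\prod_{l'<l}(V_{l'}-1).$$
It changes sign when $Y$ and $Y'$ are exchanged, so it has mean zero. By (F1) with $v=4$ and Lemma 4, the $l$th term contributes at most $e^{C\theta}2^L\alpha(b_1)^{1/2}$. The final product contributes at most $e^{C\theta-L}$.

By the lower bound in Lemma 4, the absolute value of (A.8) is at most
$$e^{C\theta}\{L2^L\alpha(b_1)^{1/2}+e^{-L}+4e^{-5\Theta}\},$$
where $C$ does not depend on $C_1$ or $C_2$. Since $\alpha(b_1)\le Me^{-cC_2\theta}$, taking first $C_1$, then $C_2$, then $n$ large makes this at most $e^{-\theta}$. □

For an interval $J$, let $J^b$ be its enlargement by $b$ points on each side. Apply Lemma 5 with $\psi=1$ at both ends. For $J\subset I$, with $\theta$, $b$ and $|I|$ as in the lemma, this gives
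$$\text{the laws of }(Y_t)_{t\in J}\text{ under }P_I\text{ and }P_{I\cap J^b}\text{ are within }2e^{-\theta}\text{ in total variation.}\tag{A.9}$$

**Proof of Theorem 3.** Place a cut between each two consecutive integers, independently with probability $1/n$. Given the cuts, fill the resulting segments $I$ independently according to $P_I$. This defines a stationary law $Q_n^0$. The segment containing a given time has length above $\theta n$ with probability at most $4e^{-\theta/2}$.

*Step 1: mixing.* Let $k\ge4$ be any lag, and let $b=\lfloor(k-1)/2\rfloor$. Take $E_1\in\mathcal F_{-\infty}^0$ and $E_2\in\mathcal F_k^\infty$. Given the cuts, let $\pi_1$ be the probability that $E_1$ would have if a cut were added just after time $b$. Let $\pi_2$ be the probability that $E_2$ would have if a cut were added just before time $k-b$. These two variables depend on disjoint sets of cuts, so they are independent.

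Suppose $1\le\theta\le n^\kappa$ and $b\ge C_0\theta^{1+1/\gamma}$. If the segments containing $0$ and $k$ have lengths at most $\theta n$, then the conditional probabilities of $E_1$, $E_2$ and $E_1\cap E_2$ are within $2e^{-\theta}$ of $\pi_1$, $\pi_2$ and $\pi_1\pi_2$. This follows from Lemma 5 and its time reversal, together with conditional independence when the two segments differ. Hence
$$\alpha_{Q_n^0}(k)\le Ce^{-\theta/2}.$$
If $[0,b]$ and $[k-b,k]$ both contain cuts, the three approximations are exact. So we also have $\alpha_{Q_n^0}(k)\le Ce^{-b/n}$.

Put $\kappa'=\kappa/(1+\kappa)$, so that $\beta<\kappa'<\gamma/(1+\gamma)$. For $k\le n^{1+\kappa}$, use the first bound with $\theta$ a small constant multiple of $k^{\kappa'}$. This is permitted except for a bounded set of lags. For $k>n^{1+\kappa}$, use the second bound and $k/n\ge k^{\kappa'}$. We obtain $\alpha_{Q_n^0}(k)\le C\exp(-k^\beta)$ for all $k$ and all large $n$.

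*Step 2: the marginal distribution.* Now take $b=\lceil n^{1/8}\rceil$, and take for $\theta$ a positive power of $n$ small enough for Lemma 5 to apply. Let $I$ be the segment containing $0$. Let $F_n^*$ be the average over the cuts of the law of $Y_0$ under $P_{I\cap[-b,b]}$. By (A.9), the marginal of $Q_n^0$ is at a negligible total variation distance from $F_n^*$.

Pass each observation independently through a maximal coupling kernel that changes the marginal to $F_n^*$, and call the resulting law $Q_n$. This does not increase α. It changes the law of $n$ observations negligibly.

For $J\subset[-b,b]$ we have $|S_J|\le Cn^{-3/8}$, and so $w_J/Ew_J=1+S_J+O(n^{-3/4})$ uniformly. Also $I\supset[-b,b]$ with probability $1-O(b/n)$. For every integrable $\varphi$, therefore,
$$\int\varphi\,dF_n^*=E\varphi(Y_0)+n^{-1/2}\sum_{|t|\le b}\operatorname{Cov}\{\varphi(Y_0),G(Y_t)\}+O(n^{-3/4})E|\varphi(Y_0)| ,\tag{A.10}$$
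and $dF_n^*/dF\to1$ uniformly. In particular, $Q_n\in\mathcal C(1,\beta,M')$ for some $M'$ and all large $n$. For the remaining $n$, take $Q_n=P$ and enlarge $M'$.

*Step 3: the shift of the ES.* Let
$$\Lambda(x)=p^{-1}\sum_t\operatorname{Cov}\{(Y_0-x)_+,G(Y_t)\}.$$
By (F1) the series converges locally uniformly, so $\Lambda$ is continuous. By (A.10), the criteria in (1) for $F_n^*$ and $F$ differ by $n^{-1/2}\{\Lambda(x)+o(1)\}$, locally uniformly in $x$. By (iii), the VaR of $F_n^*$ tends to $\nu_p$. Evaluating the criteria at the two minimizers gives
$$\sqrt n\{\mu(Q_n)-\mu(P)\}\to\Lambda(\nu_p).$$
If $G$ is the centered version of $\min\{(y-\nu_p)_+,z\}$, then $\Lambda(\nu_p)\to p\sigma^2>0$ as $z\to\infty$. Fix a large $z$ and rescale $G$ so that $\Lambda(\nu_p)=h$.

*Step 4: contiguity.* Let $J=[1,n]$. With probability tending to $e^{-1}$, the interval $J^b$ lies in one segment of length at most $\theta n$. By (A.9), for events $E_n\in\mathcal F_1^n$,
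$$Q_n(E_n)\ge\tfrac13P_{J^b}(E_n)-o(1).$$
Lemma 4 with $\theta=2$ shows that $Ew_{J^b}$ is bounded, and $S_{J^b}=O_p(1)$ under $P$. So the density of $P_{J^b}$ is bounded away from zero in $P$-probability. Hence $Q_n(E_n)\to0$ implies $P(E_n)\to0$. This proves (a).

For (b), fix $h>0$ and $\eta>0$, and let $Q_n^\pm$ be the laws from (a) for $\pm h$. By the hypothesis and contiguity, both inequalities
$$|T_n-\mu(Q_n^\pm)|\le|\hat\mu_p-\mu(Q_n^\pm)|+\eta n^{-1/2}$$
hold with $P$-probability tending to one. When $\mu(Q_n^-)\le\hat\mu_p\le\mu(Q_n^+)$, they imply $|T_n-\hat\mu_p|\le\eta n^{-1/2}$. By (5), the limiting probability of this ordering tends to one as $h\to\infty$. □

## REFERENCES

Bartl, D., and S. Eckstein (2024). "Optimal Nonparametric Estimation of the Expected Shortfall Risk." arXiv:2405.00357.

Bradley, R. C. (1986). "A Bilaterally Deterministic ρ-Mixing Stationary Random Sequence." *Transactions of the American Mathematical Society* 294, 233–241.

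Bradley, R. C. (2007). *Introduction to Strong Mixing Conditions*. Heber City: Kendrick Press.

Burton, R. M., M. Denker, and M. Smorodinsky (1996). "Finite State Bilaterally Deterministic Strongly Mixing Processes." *Israel Journal of Mathematics* 95, 115–133.

Chen, S. X. (2008). "Nonparametric Estimation of Expected Shortfall." *Journal of Financial Econometrics* 6, 87–107.

Chen, S. X., and C. Y. Tang (2005). "Nonparametric Inference of Value-at-Risk for Dependent Financial Returns." *Journal of Financial Econometrics* 3, 227–255.

Chor, B., and O. Goldreich (1988). "Unbiased Bits from Sources of Weak Randomness and Probabilistic Communication Complexity." *SIAM Journal on Computing* 17, 230–261.

Dehling, H., and W. Philipp (1982). "Almost Sure Invariance Principles for Weakly Dependent Vector-Valued Random Variables." *Annals of Probability* 10, 689–701.

Feige, U. (2006). "On Sums of Independent Random Variables with Unbounded Variance and Estimating the Average Degree in a Graph." *SIAM Journal on Computing* 35, 964–984.

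Greenwood, P. E., and W. Wefelmeyer (1995). "Efficiency of Empirical Estimators for Markov Chains." *Annals of Statistics* 23, 132–143.

Kuchibhotla, A. K., S. Balakrishnan, and L. Wasserman (2024). "The HulC: Confidence Regions from Convex Hulls." *Journal of the Royal Statistical Society, Series B* 86, 586–622.

Müller, U. K. (2011). "Efficient Tests under a Weak Convergence Assumption." *Econometrica* 79, 395–435.

Penev, S. (1991). "Efficient Estimation of the Stationary Distribution for Exponentially Ergodic Markov Chains." *Journal of Statistical Planning and Inference* 27, 105–123.

Rockafellar, R. T., and S. Uryasev (2002). "Conditional Value-at-Risk for General Loss Distributions." *Journal of Banking and Finance* 26, 1443–1471.

Scaillet, O. (2004). "Nonparametric Estimation and Sensitivity Analysis of Expected Shortfall." *Mathematical Finance* 14, 115–129.

"Semiparametric Efficiency Bounds for Moment Restriction Models with Time Series Observations" (2026). arXiv:2612.30007.

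Yakowitz, S., J. E. Krimmel, and F. Szidarovszky (1978). "Weighted Monte Carlo Integration." *SIAM Journal on Numerical Analysis* 15, 1289–1300.
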